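# Convergence of Synchronous Reinforcement Learning without the Jordan Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merke and Schoknecht (2004) determined exactly when the iteration $x(k+1)=Ax(k)+b$ converges to a common limit, converges for every start value, or stays bounded. We give a short, self-contained proof of their theorem. One induction on the dimension covers all three behaviours. It needs the existence of a complex eigenvalue, the rank–nullity formula and the geometric series. It uses no normal form, no decomposition into generalised eigenspaces and no earlier result on matrix powers. The two applications of the theorem to reinforcement learning follow in a few lines.

## 1. Introduction

In reinforcement learning (RL) the value function of a fixed policy is often approximated by a linear combination of features. A synchronous algorithm updates the weights of this combination from the same set of transitions in every step. It therefore iterates one affine map $x\mapsto Ax+b$. If the data leave some weights undetermined, then $A$ has the eigenvalue $1$, and the familiar test that the spectral radius be less than one does not decide whether the weights converge.

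In (Merke & Schoknecht, 2004) this question was answered for arbitrary $A$ and $b$. The proof embeds the iteration in a homogeneous one of dimension $n+1$. It then compares the eigenspaces and generalised eigenspaces of the two matrices, according to whether $1$ is an eigenvalue of $A$. The homogeneous case is quoted from the literature and rests on the Jordan form.

The closest earlier work offers a shorter route. In the theory of singular linear systems one subtracts a fixed point and studies the powers $A^k$ (Meyer & Plemmons, 1977; Berman & Plemmons, 1994). Related results on fixed point iterations are in (Lim, 2010), and criteria of this type for temporal difference learning are in (Wu et al., 2025). This route still needs the criteria for boundedness and convergence of $A^k$, the latter due to Hensel (1926) and Oldenburger (1940). Their standard proof has three stages. It establishes the Jordan form, or at least the decomposition into generalised eigenspaces. It expands $A^k$ binomially on each summand. Finally it estimates the terms $\binom{k}{j}\lambda^{k-j}$ (see Meyer, 2000, and Bauschke et al., 2014, Facts 2.4 and 2.5). Elementary proofs of the spectral radius formula (Bochi, n.d.; Tropp, n.d.) settle the case of spectral radius less than one, but that formula cannot decide the case of spectral radius one.

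We keep the subtraction of a fixed point and replace all three stages by a single induction, in which an invariant subspace $V$ is reduced to $(A-\lambda I)V$. If $|\lambda|=1$, the hypothesis of the theorem says that the missing directions can be filled with eigenvectors. If $|\lambda|<1$, a geometric series recovers them, whatever the Jordan structure at $\lambda$ may be.

The ingredients are classical. Induction over the range of $A-\lambda I$ is used in (Filippov, 1971) to construct the Jordan form and in (Axler, 1997) to construct a triangular form. Solving one first-order recursion per eigenvalue is the idea of the discrete Putzer algorithm (Elaydi, 1999). The removal of $b$ and the necessity argument below are also standard. Our contribution is to run the induction directly on the behaviour of the iterates, so that no normal form and no spectral expansion of $A^k$ has to be built. We do not know of an earlier proof of the theorem along these lines.

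## 2. Convergence Results

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, $A\in\mathbb K^{n\times n}$ and $b\in\mathbb K^n$. We study

$$x(k+1)=Ax(k)+b,\qquad x(0)\in\mathbb K^n. \tag{1}$$

In the notation of (Merke & Schoknecht, 2004), the three behaviours are:

- $\texttt{Conv}(A,b)$: for every start value $x(k)$ converges, always to the same limit.
- $\texttt{CondConv}(A,b)$: for every start value $x(k)$ converges.
- $\texttt{Bounded}(A,b)$: for every start value $x(k)$ is bounded.

Spectral notions are taken over $\mathbb C$, also for real $A$. We write $\sigma(A)$ for the spectrum and $\rho(A)$ for the spectral radius. The eigenspace of $\lambda$ is $\mathcal E_\lambda=\ker(A-\lambda I)$, and the generalised eigenspace is $\mathcal H_\lambda=\bigcup_k\ker(A-\lambda I)^k$. Two conditions concern the unit circle:

- $\texttt{Cond1}(A)$: every $\lambda\in\sigma(A)$ with $|\lambda|=1$ equals $1$.
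- $\texttt{CondE}(A)$: every $\lambda\in\sigma(A)$ with $|\lambda|=1$ satisfies $\mathcal E_\lambda=\mathcal H_\lambda$.

Put $N=A-\lambda I$. The equality $\mathcal E_\lambda=\mathcal H_\lambda$ holds exactly when $N^2x=0$ implies $Nx=0$, because this implication lowers any exponent $k\ge2$ in $N^kx=0$ by one. In other words,

$$\mathcal E_\lambda=\mathcal H_\lambda\iff \mathcal E_\lambda\cap\operatorname{Im}(A-\lambda I)=\{0\}. \tag{2}$$

We also use the factorisation of $A^k-\lambda^kI$, in the form

$$A^kx=\lambda^kx+\sum_{j=0}^{k-1}\lambda^jA^{k-1-j}y,\qquad y=(A-\lambda I)x. \tag{3}$$

**Theorem 1** (Merke & Schoknecht, 2004). *The iteration (1) satisfies*

$$\texttt{Conv}(A,b)\iff\rho(A)<1, \tag{4}$$

$$\texttt{CondConv}(A,b)\iff\rho(A)\le1\wedge\texttt{CondE}(A)\wedge\texttt{Cond1}(A)\wedge b\in\operatorname{Im}(I-A), \tag{5}$$

$$\texttt{Bounded}(A,b)\iff\rho(A)\le1\wedge\texttt{CondE}(A)\wedge b\in\operatorname{Im}(I-A). \tag{6}$$

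The original statement lists the case $1\notin\sigma(A)$ separately and omits the condition on $b$ there. In that case $I-A$ is invertible and the condition is automatic. Hence (4)–(6) contain all five original equivalences.

**Proof:** *Reduction.* Suppose that $b\notin\operatorname{Im}(I-A)$. Choose a linear functional $f$ that vanishes on $\operatorname{Im}(I-A)$ and has $f(b)=1$. Then $f(Ax)=f(x)$ for all $x$, so

$$f(x(k))=f(x(0))+k. \tag{7}$$

Thus all three left-hand sides are false. So are all three right-hand sides, in (4) because $I-A$ is singular.

We may therefore assume that $b=(I-A)x^*$ with $x^*\in\mathbb K^n$. Then $x^*$ is a fixed point of (1), and

$$x(k)-x^*=A^k\bigl(x(0)-x^*\bigr).$$

Fix one of the three equivalences. Call a sequence *tame* if it tends to zero in case (4), if it converges in case (5), and if it is bounded in case (6). Call a vector $x\in\mathbb C^n$ tame if $(A^kx)_k$ is tame. The tame vectors form a complex subspace.

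The left-hand side now says that every vector of $\mathbb K^n$ is tame; in (4), note that a common limit must be the fixed point $x^*$. Since $\mathbb K^n$ spans $\mathbb C^n$, it equally says that every vector of $\mathbb C^n$ is tame. The right-hand side says that

$$(\lambda^k)_k\text{ is tame for every }\lambda\in\sigma(A),\text{ and }\texttt{CondE}(A)\text{ holds}. \tag{8}$$

Indeed, $\lambda^k$ tends to zero iff $|\lambda|<1$, converges iff $|\lambda|<1$ or $\lambda=1$, and is bounded iff $|\lambda|\le1$. Moreover, $\texttt{CondE}(A)$ is vacuous when $\rho(A)<1$.

*Necessity of (8).* Let every vector be tame. An eigenvector for $\lambda$ shows that $(\lambda^k)_k$ is tame. If $|\lambda|=1$ and $y=(A-\lambda I)x$ lies in $\mathcal E_\lambda$, then (3) reads

$$A^kx=\lambda^kx+k\lambda^{k-1}y.$$

This sequence is bounded, so $y=0$. By (2), $\texttt{CondE}(A)$ holds.

*Sufficiency of (8).* We show by induction on $\dim V$ that every $A$-invariant subspace $V\subseteq\mathbb C^n$ consists of tame vectors. This is clear for $V=\{0\}$. Otherwise $A$ has an eigenvector in $V$, and its eigenvalue $\lambda$ satisfies $|\lambda|\le1$ by (8). Let

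$$E=\mathcal E_\lambda\cap V,\qquad W=(A-\lambda I)V$$

be the kernel and the range of $A-\lambda I$ on $V$. Then $\dim E+\dim W=\dim V$ and $E\ne\{0\}$. So $W$ is a smaller invariant subspace, and its vectors are tame by induction.

If $|\lambda|=1$, then $E\cap W=\{0\}$ by (2) and (8), and hence $V=E+W$. The vectors of $E$ are tame because $(\lambda^k)_k$ is. Thus all vectors of $V$ are tame.

If $|\lambda|<1$, take $x\in V$. The vector $y$ in (3) lies in $W$, so it is tame and $M=\sup_k\|A^ky\|$ is finite. The $j$-th term of the sum in (3) has norm at most $M|\lambda|^j$, a summable bound independent of $k$. Hence $A^kx$ is bounded. If $A^ky\to u$, the same bound lets us pass to the limit term by term, which gives

$$A^kx\to\sum_{j\ge0}\lambda^ju=\frac{u}{1-\lambda}.$$

This limit is zero if $u=0$. So $x$ is tame, whichever of the three meanings was fixed.

Taking $V=\mathbb C^n$ completes the proof. ♢

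A small example shows where the saving comes from. For

$$A=\begin{pmatrix}\lambda&1\\0&\lambda\end{pmatrix},\qquad V=\mathbb C^2,$$

the kernel $E$ and the range $W$ are the same line. Such overlaps are what force a structure theorem to introduce generalised eigenvectors. The proof above never has to resolve one. On the unit circle $\texttt{CondE}(A)$ excludes it, and inside the circle the argument does not need a complement of $W$.

## 3. Application to Reinforcement Learning

We recover the two applications given in (Merke & Schoknecht, 2004). Consider transitions $x_i\to z_i$, $i=1,\dots,m$, with reward vector $r\in\mathbb R^m$, a real feature map $\varphi$, a discount factor $\gamma$ and a step size $\alpha>0$. The synchronous algorithms of (Schoknecht & Merke, 2003) have the form

$$w(k+1)=(I+\alpha CD^\top)w(k)+\alpha Cr. \tag{9}$$

The $i$-th column of $D$ is $\gamma\varphi(z_i)-\varphi(x_i)$, and the choice of $C$ determines the algorithm.

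### 3.1. Residual Gradient Algorithm

The algorithm of (Baird, 1995) corresponds to $C=-D$.

**Corollary 1.** *If $C=-D$ and $\alpha\,\rho(CC^\top)<2$, then (9) converges for every start value.*

**Proof:** The matrix $A=I-\alpha CC^\top$ is real and symmetric with spectrum in $(-1,1]$. This gives $\rho(A)\le1$ and $\texttt{Cond1}(A)$. The kernel and the range of $A-I$ are orthogonal, so (2) gives $\texttt{CondE}(A)$. Finally, $\alpha Cr\in\operatorname{Im}C=\operatorname{Im}(CC^\top)=\operatorname{Im}(I-A)$. Now apply (5). ♢

### 3.2. Uniform RL Algorithm

In the algorithm of (Merke & Schoknecht, 2002), the $i$-th column of $C$ spreads a total weight of one evenly over the features that are nonzero at $x_i$. The counterexample of (Merke & Schoknecht, 2004) has $\varphi(x)=(1-x,x)^\top$ and the transitions $0\to0$ and $\gamma z\to z$, where $\gamma,z\in(0,1)$. This gives

$$C=\begin{pmatrix}1&\tfrac12\\0&\tfrac12\end{pmatrix},\qquad D^\top=(\gamma-1)\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$

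Here the drift (7) can be written down explicitly. We have $(1,-3)\,C=(1,-1)$ and $(1,-1)\,D^\top=0$. Multiplying (9) by $(1,-3)$ therefore yields

$$w_1(k)-3w_2(k)=w_1(0)-3w_2(0)+k\alpha(r_1-r_2).$$

If the two rewards differ, the weights grow at least linearly for every start value and every step size.

## 4. Conclusions

We have proved the theorem of Merke and Schoknecht in full, over both fields and for all three behaviours. The homogeneous criteria that the original proof quotes are obtained here as the case $b=0$. The proof needs no structure theory because each eigenvalue is removed by a dimension count if it lies on the unit circle, and by a geometric series if it lies inside.

## References

Axler, S. (1997). *Linear algebra done right* (2nd ed.). Springer.

Baird, L. C. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., & Wang, X. (2014). Optimal rates of convergence of matrices with applications. arXiv:1407.0671.

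Berman, A., & Plemmons, R. J. (1994). *Nonnegative matrices in the mathematical sciences*. SIAM.

Bochi, J. (n.d.). Another proof of the spectral radius formula. Note, personal.science.psu.edu/jzd5895/docs/SRF.pdf.

Elaydi, S. N. (1999). *An introduction to difference equations* (2nd ed.). Springer.

Filippov, A. F. (1971). A short proof of the theorem on the reduction of a matrix to Jordan form. *Moscow University Mathematics Bulletin, 26*, 70–71.

Hensel, K. (1926). Über Potenzreihen von Matrizen. *Journal für die reine und angewandte Mathematik, 155*, 107–110.

Lim, T.-C. (2010). Nonexpansive matrices with applications to solutions of linear systems by fixed point iterations. *Fixed Point Theory and Applications*, Article 821928.

Merke, A., & Schoknecht, R. (2002). A necessary condition of convergence for reinforcement learning with function approximation. *ICML* (pp. 411–418).

Merke, A., & Schoknecht, R. (2004). Convergence of synchronous reinforcement learning with linear function approximation. *ICML*.

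Meyer, C. D. (2000). *Matrix analysis and applied linear algebra*. SIAM.

Meyer, C. D., & Plemmons, R. J. (1977). Convergent powers of a matrix with applications to iterative methods for singular linear systems. *SIAM Journal on Numerical Analysis, 14*, 699–705.

Oldenburger, R. (1940). Infinite powers of matrices and characteristic roots. *Duke Mathematical Journal, 6*, 357–361.

Schoknecht, R., & Merke, A. (2003). Convergent combinations of reinforcement learning with linear function approximation. *NIPS 15* (pp. 1579–1586).

Tropp, J. A. (n.d.). An elementary proof of the spectral radius formula for matrices. Note.

Wu, Z., Greenwald, A., & Parr, R. (2025). A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. *NeurIPS*. arXiv:2501.01774.
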